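# A Dichotomy for θ-Subsumption in Structural Sets of Clauses with a Polynomial-Size LGG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sets of clauses that contain their own least general generalizations (LGGs). We consider function-free, constant-free clauses of bounded arity, and *structural* sets, which are defined by a subgraph-closed condition on the directed graph underlying a clause. Suppose that such a set has an LGG operator whose output is at most polynomially larger than Plotkin's LGG. We prove that θ-subsumption between its members is either NP-complete or decided in polynomial time by local consistency. The latter holds when the set is nowhere dense, even if its treewidth is unbounded.

## 1 Introduction

This paper asks which sets of clauses have both an LGG operator and a tractable θ-subsumption test, the two basic tools of bottom-up learning. Forests of rooted directed trees have both, by results of Horváth and Turán [8]. Kuželka and Ramon [10] defined *LGG in a set* and showed that it can fail to exist for bounded-size clauses and for treewidth-1 clauses. This left *bounded LGG* [11], whose output may leave the set, as the only way they knew to exploit bounded treewidth. Their examples do not tell us whether other sets have an LGG and are tractable for some quite different reason.

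We settle this question for structural sets with an LGG operator of polynomial size (Definitions 2 and 3), when both clauses of the subsumption test come from the set. Unless P = NP, the test is tractable exactly when the set is nowhere dense. Sparsity alone does not give tractability, since θ-subsumption is NP-complete between planar clauses. It is the LGG operator that forces it. Moreover, every tractable case is solved by the test on which bounded LGG is based. For sets closed under the ordinary LGG, with predicates of arity at most two, we also give a criterion that can be checked in polynomial time on pairs of examples.

## 2 Preliminaries

This section fixes the notation and states the published results that we use. We write $S+y$ for $S\cup\{y\}$.

**Graphs.** Fix a finite nonempty set $\Sigma$ of *sorts*. A *$\Sigma$-graph* is a finite directed graph in which each edge has a sort. Loops and parallel edges of different sorts are allowed. Homomorphisms and direct products respect directions and sorts. Paths, walks and components refer to the underlying undirected graph. A *$\Sigma$-path* has vertices $v_0,\dots,v_\ell$, exactly one edge between each two consecutive vertices, and no other edges.

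**Clauses.** A clause is a finite set of literals without function symbols or constants. The sign of a literal is treated as part of its predicate. All arities lie between 1 and a fixed $r\ge2$. The number of literals of $A$ is $|A|$. The *Gaifman graph* of $A$ joins two distinct variables if they occur in a common literal, and the treewidth of $A$ is that of this graph. We write $A\preceq_\theta B$ if $A\theta\subseteq B$ for some substitution $\theta$, which we also call a homomorphism.

**LGG and bounded LGG.** The *product* $A_1\times\dots\times A_m$ has one literal for every predicate $p$ and every choice of one $p$-literal from each $A_i$. Its arguments are the tuples of the corresponding arguments. This is Plotkin's LGG [14]: a clause subsumes it if and only if it subsumes every $A_i$. A *bounded LGG* w.r.t. a set $\mathcal X$ [11] is a common generalization of the $A_i$ that is subsumed by all their common generalizations from $\mathcal X$.

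**Local consistency.** We write $A\preceq_k B$ if every clause of treewidth at most $k$ that subsumes $A$ also subsumes $B$. Clearly $A\preceq_\theta B$ implies $A\preceq_k B$.

**Fact 1 ([4]).** *$A\preceq_k B$ holds if and only if there is a nonempty family $\mathcal F$ of partial homomorphisms from $A$ to $B$, closed under restrictions, in which every member with at most $k$ variables can be extended to any further variable. For fixed $k$, this is decidable in polynomial time.*

**Nowhere dense classes.** A class of graphs is *somewhere dense* if there is $d$ such that, for every $n$, some member contains a subdivision of $K_n$ in which each edge is replaced by a path of length at most $d$. Otherwise it is *nowhere dense*. Planar graphs, graphs of bounded degree and graphs of bounded treewidth are nowhere dense. We apply these terms to sets of clauses through their Gaifman graphs.

Given a linear order of the vertices, $u$ is *weakly $\ell$-reachable* from $v$ if $u$ is the least vertex of some $u$–$v$ path of length at most $\ell$.

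**Fact 2 ([13]).** *For every nowhere dense class, every $\ell$ and every $\varepsilon>0$, there is $a\ge1$ such that each graph $G$ of the class has an order in which at most $a|V(G)|^\varepsilon$ vertices are weakly $\ell$-reachable from any vertex.*

**Tangles.** A *separation* of an undirected graph $H$ is a pair $(H_1,H_2)$ of edge-disjoint subgraphs with union $H$. Its order is $|V(H_1)\cap V(H_2)|$. A *tangle of order $\tau$* is a set of separations of order less than $\tau$ such that

- (i) it contains $(H_1,H_2)$ or $(H_2,H_1)$ for each such separation,
- (ii) no three first sides of its members have union $H$, and
- (iii) no first side contains all vertices.

For $F\subseteq V(H)$, let $\rho(F)$ be the least order of a member whose first side contains $F$, or $\tau$ if there is none.

**Fact 3 ([16, Section 12]).** *The function $\rho$ is the rank function of a matroid on $V(H)$.*

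**Fact 4 ([12, Theorem 1.2]).** *For every $w$ there is $\tau(w)$ with the following property. If $H$ has a tangle of order at least $\tau(w)$ and $\rho(I)=|I|=w$, then $H$ has a $w\times w$ grid minor in which each branch set of the first column contains a vertex of $I$.*

## 3 Structural Sets and Polynomial LGG

We start from the notion introduced by Kuželka and Ramon.

**Definition 1 (LGG in a set [10]).** *A clause $D\in\mathcal X$ is an LGG of $A_1,\dots,A_m\in\mathcal X$ in $\mathcal X$ if it subsumes all $A_i$, and every $C\in\mathcal X$ that subsumes all $A_i$ also subsumes $D$.*

The sets we consider restrict how variables are linked, but not which labels the links carry. Let every predicate have a *shape*, which is a loopless $\Sigma$-graph on its argument positions in which every two positions are adjacent. For each sort $\sigma$, we assume infinitely many binary predicates whose shape is a single edge $(1,2)$ of sort $\sigma$. We call them the predicates *of sort $\sigma$*.

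The *skeleton* $\mathrm{sk}(A)$ is the $\Sigma$-graph on $vars(A)$ obtained by placing the shape of each literal on its arguments. Its underlying simple graph is the Gaifman graph. A homomorphism of clauses is also a homomorphism of their skeletons. In the simplest case there is one sort, $r=2$, and the skeleton just forgets the predicate names.

**Definition 2 (Structural set).** *A set $\mathcal X$ is structural if $\mathcal X=\{A:\mathrm{sk}(A)\in\mathcal S\}$ for a class $\mathcal S$ of $\Sigma$-graphs closed under isomorphisms and subgraphs.*

Every set defined by a subgraph-closed property of Gaifman graphs is structural. Throughout, $\mathcal S$ denotes the class that defines $\mathcal X$.

**Definition 3 (Polynomial LGG).** *A set $\mathcal X$ has a polynomial LGG with exponent $c\in\{1,2,\dots\}$ if, for every $m$, all $A_1,\dots,A_m\in\mathcal X$ have an LGG in $\mathcal X$ with at most $(|A_1\times\dots\times A_m|+1)^c$ literals.*

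The bound refers to the unreduced product, so it allows exponential growth in $m$. We do not assume that the LGG can be computed.

*Example 1.* The following structural sets are nowhere dense and have a polynomial LGG.

1. Every vertex of the skeleton has at most one incoming edge. This set is closed under products and contains the rooted forests.
2. Every vertex has at most one incoming and one outgoing edge of each sort. This set is also closed under products. With two sorts it contains all grids, so its treewidth is unbounded.
3. The Gaifman graph has treedepth at most $d$. That is, there is a rooted forest on the variables, with at most $d$ vertices on each branch, such that the variables of each literal lie on one branch. Here an LGG in the set is the standard unravelling of the product $L$ (see [1]). Its variables are the nonempty sequences of at most $d$ variables of $L$. It contains $p(s_1,\dots,s_j)$ whenever the $s_i$ are pairwise comparable in the prefix order and their last entries form a $p$-literal of $L$. A homomorphism into $L$ from a clause of the set lifts to it by recording the images of all ancestors of each variable.

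The next theorem is our main result.

**Theorem 1.** *Let $\mathcal X$ be a structural set that has a polynomial LGG with exponent $c$.*

1. *If $\mathcal X$ is nowhere dense, there is $k$, depending only on $c$ and $r$, such that for all $A,B\in\mathcal X$,*
$$A\preceq_\theta B\iff A\preceq_k B .$$
*In particular, θ-subsumption between members of $\mathcal X$ is decidable in polynomial time.*
2. *Otherwise, θ-subsumption between members of $\mathcal X$ is NP-complete, even for one fixed $B\in\mathcal X$.*

Membership of the inputs in $\mathcal X$ is understood as a promise. In the tractable case, bounded LGG separates positive from negative examples in $\mathcal X$ whenever some clause of $\mathcal X$ does.

**Corollary 1.** *Let $\mathcal X$ and $k$ be as in part 1, and let $B$ be a bounded LGG of $A_1,\dots,A_m$ w.r.t. the clauses of treewidth at most $k$. If some $C\in\mathcal X$ subsumes all $A_i$ but does not subsume $E\in\mathcal X$, then $B\not\preceq_k E$.*

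*Proof.* Every clause of treewidth at most $k$ that subsumes $C$ subsumes $B$. So $B\preceq_k E$ would give $C\preceq_k E$, and hence $C\preceq_\theta E$. □

Theorem 1 differs from the known classifications. Grohe [6] restricts only the subsuming clause. Assuming FPT ≠ W[1], he shows for recursively enumerable sets of bounded arity that tractability then requires bounded treewidth up to θ-equivalence. We restrict both clauses, as Definition 1 does with hypotheses and examples, and this admits sets such as Example 1(2). On nowhere dense classes, [7] gives fixed-parameter algorithms, whose running time need not be polynomial in the subsuming clause. The work on overapproximations [2] and on most-specific fitting queries [3] concerns best generalizations of given inputs in particular languages. We instead derive consequences from their existence throughout a language.

## 4 θ-Subsumption is NP-Complete in Somewhere Dense Sets

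We begin with the easier half of Theorem 1. It does not need the LGG operator, and it follows the usual method of encoding a hard problem in subdivided graphs (cf. [5]). For a $\Sigma$-path $W$, let $K^W_{n,n}$ arise from $K_{n,n}$ by replacing each edge with a copy of $W$ that starts on the left side.

*Proof of Theorem 1(2).* There are finitely many $\Sigma$-paths of length at most $d$. By the bipartite Ramsey theorem and closure under subgraphs, there is one $W$ with $K^W_{n,n}\in\mathcal S$ for all $n$. Let $W^1,W^2$ be clauses with skeleton $W$ and one literal per edge, such that all predicates in the two clauses are distinct.

Given a graph $\Gamma$, construct $A$ as follows. Take a variable for each vertex and each edge of $\Gamma$. For every edge $e=uv$, add a copy of $W^1$ from $u$ to $e$ and a copy of $W^2$ from $v$ to $e$, with new inner variables.

The clause $B$ has a variable for each of three colors and for each ordered pair $(i,j)$ of distinct colors. It contains a copy of $W^1$ from $i$ to $(i,j)$ and a copy of $W^2$ from $j$ to $(i,j)$. Both clauses are in $\mathcal X$.

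The predicates are distinct and each inner variable belongs to only one copy. So a homomorphism from $A$ to $B$ maps each copy of $W^i$ onto a copy of $W^i$. Hence $A\preceq_\theta B$ if and only if $\Gamma$ is 3-colorable. □

The same reduction shows that the size bound cannot be dropped from Theorem 1(1).

*Example 2.* Take one sort and $r=2$. Let $H_d=K^W_{d,d}$, where $W$ is the directed path with $d$ edges. Let $\mathcal S$ consist of the graphs in which each component is a subgraph of some $H_d$. Vertices of degree at least three in $H_d$ are at distance at least $d$, and there are at most $2d$ of them. So $\mathcal X$ is nowhere dense. The above reduction with $d=\max(6,|V(\Gamma)|,|E(\Gamma)|)$ shows that θ-subsumption in $\mathcal X$ is NP-complete.

Nevertheless, $\mathcal X$ has an LGG operator. A product $L$ of its members has no directed cycle, so its directed walks have length at most some $h$. Consider a connected clause of $\mathcal X$ that subsumes $L$. Either its skeleton lies in $H_d$ with $d\le h$, or it consists of paths of length at most $h$ attached to one center. Repeated paths with the same labels are redundant, so there are finitely many such clauses up to θ-equivalence. The disjoint union of representatives is an LGG in $\mathcal X$.

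## 5 No Long Alternating Paths in Nowhere Dense Sets with Polynomial LGG

In Sections 5–7, $\mathcal X$ is a nowhere dense structural set that has a polynomial LGG with exponent $c$. We first show that a path cannot be covered by many short intervals on which homomorphisms can vary.

A *switch* of $G\in\mathcal S$ is a set $\{v:f(v)\ne g(v)\}$, where $f,g:G\to H$ are homomorphisms and $H\in\mathcal S$. A *chain of length $t$* is a $\Sigma$-path $P\in\mathcal S$ together with $t$ switches of $P$ that are intervals and form an inclusion-minimal cover of $V(P)$.

**Lemma 1.** *Every chain has length less than $2^{8c+1}$.*

*Proof.* Put $h=8c+1$. Suppose that $P$, with $\ell$ edges, and $J_1,\dots,J_t$ form a chain with $t\ge2^h$. Number the intervals from left to right, and let $f_i,g_i:P\to H_i$ witness that $J_i$ is a switch.

Put $I(v)=\{i:v\in J_i\}$, and $I(e)=I(u)\cup I(v)$ for an edge $e=(u,v)$. By minimality of the cover, $|I(v)|\le2$, and every $J_i$ has a vertex that lies in no other interval. So the values of $\min I(v)$ divide $P$ into $t$ nonempty consecutive *segments*.

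*The clauses to be generalized.* Let $Q=\{0,1\}^m$ and $n=2^m$. For every edge $e$ of $P$ and every $y\in Q^{I(e)}$, take a new predicate $p_{e,y}$ of the sort of $e$. Define
$$L=\bigl\{\,p_{e,y}\bigl((u,y|_{I(u)}),(v,y|_{I(v)})\bigr):\ e=(u,v)\in E(P),\ y\in Q^{I(e)}\bigr\}.$$
Then $|L|\le\ell n^4$. Define substitutions $\pi_0(v,z)=v$ and, for $i\le t$ and $j\le m$,
$$\pi_{ij}(v,z)=\begin{cases}g_i(v)&\text{if $i\in I(v)$ and the $j$-th bit of $z_i$ is 1,}\\ f_i(v)&\text{otherwise.}\end{cases}$$
The clause $L\pi_0$ has skeleton $P$. As $f_i=g_i$ outside $J_i$, the substitution $\pi_{ij}$ maps both arguments of any literal according to $f_i$, or both according to $g_i$. So $\mathrm{sk}(L\pi_{ij})$ is a subgraph of $H_i$, and all these clauses belong to $\mathcal X$.

Each predicate of $L$ occurs exactly once in each of them, and the substitutions together distinguish all variables of $L$. Their product is therefore $L$, up to renaming variables. Let $D$ be their LGG in $\mathcal X$ given by Definition 3. It has $\nu\le2(\ell n^4+1)^c$ variables, and there is a homomorphism $\psi:D\to L$.

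*Paths in the LGG.* For $x\in Q^t$, let
$$C_x=\{p_{e,\,x|_{I(e)}}(u,v):e=(u,v)\in E(P)\}.$$
This clause has skeleton $P$ and subsumes $L$. So there is a homomorphism $\varphi_x:C_x\to D$. Since each predicate occurs only once in $L$,
$$\psi(\varphi_x(v))=(v,x|_{I(v)}). \tag{1}$$
In particular, $\varphi_x$ is injective.

*Counting.* Order $vars(D)$ by Fact 2, with parameters $\ell$ and $\varepsilon=1/h$. The constant $a$ does not depend on $m$.

Fix $x$, and put $P_1=P$. For $j=1,\dots,h$, let $w_j$ be the vertex of $P_j$ with the least image under $\varphi_x$. Delete the segment containing $w_j$ from $P_j$, and let $P_{j+1}$ be a remaining side with the most segments. By induction, $P_j$ has at least $2^{h+1-j}$ segments. So $w_1,\dots,w_h$ exist and lie in distinct segments.

The subpath from $w_h$ to $w_j$ lies in $P_j$. Hence $\varphi_x(w_j)$ is weakly $\ell$-reachable from $\varphi_x(w_h)$. As $x$ varies, the tuple $(\varphi_x(w_1),\dots,\varphi_x(w_h))$ therefore takes at most $\nu(a\nu^{1/h})^h=a^h\nu^2$ values.

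By (1), this tuple determines the positions and values of $h$ distinct coordinates of $x$. So each value is taken for at most $n^{t-h}$ vectors $x$. We obtain
$$n^{8c+1}=n^h\le a^h\nu^2\le4a^h(\ell n^4+1)^{2c},$$
which is false for large $m$. □

*Remark 1.* Loops play a central role in the treewidth-1 counterexample of [10], and they do so here as well. If $\mathcal S$ contains two vertices with loops and edges in both directions, all of one sort, then every single vertex of a path of that sort is a switch. Long paths then give long chains.

For $G\in\mathcal S$ and $T\subseteq V(G)$, let $\mathrm{cl}(T)$ be the set of vertices *determined* by $T$. These are the vertices $v$ such that, for every $H\in\mathcal S$, any two homomorphisms $G\to H$ that agree on $T$ agree on $v$. The operator $\mathrm{cl}$ is monotone, and $T\subseteq\mathrm{cl}(T)$.

A path *alternates $t$ times* between $Z_0$ and $Z_1$ if it has $2t$ distinct vertices which, in their order on the path, belong alternately to $Z_0$ and $Z_1$.

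**Lemma 2.** *Let $G\in\mathcal S$, $Z_0=\mathrm{cl}(T_0)$ and $Z_1=\mathrm{cl}(T_1)$. No path of $G-(Z_0\cap Z_1)$ alternates $2^{8c}$ times between $Z_0$ and $Z_1$.*

*Proof.* Suppose there is such a path, and mark the $2^{8c+1}$ alternating vertices. Keeping one edge between consecutive vertices gives a $\Sigma$-path $P\in\mathcal S$.

Each $v\in V(P)$ lies outside some $Z_i$. So there are homomorphisms $f,g:G\to H\in\mathcal S$ that differ at $v$ and agree on $T_i$, and hence on $Z_i$. Let $J_v$ be the maximal interval of $P$ around $v$ on which they differ. The map that equals $g$ on $J_v$ and $f$ elsewhere is a homomorphism from $P$. Thus $J_v$ is a switch of $P$.

Since $J_v$ avoids $Z_i$, it contains at most one marked vertex. A minimal cover of $P$ by sets $J_v$ thus contradicts Lemma 1. □

## 6 Few Variables Determine a Balanced Separator

Graphs in $\mathcal S$ may have large treewidth, and so need not have small balanced separators. We show that they have balanced separators *determined* by few vertices. The first two lemmas are purely graph-theoretic.

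Fix an undirected graph $G$ and $U\subseteq V(G)$. For $S\subseteq V(G)$, let $\kappa(S)$ be the vertex set of the component of $G-S$ that contains more than half of $U$, if there is one. If $\kappa(S)$ exists and $\kappa(S+y)$ exists for all vertices $y$, define
$$\beta(S)=\{v\in\kappa(S): v\in\kappa(S+y)\text{ for all }y\ne v\}.$$
If $S\subseteq S'$ and $\kappa(S')$ exists, then $\kappa(S)$ exists and contains it. The same holds for $\beta$. Recall that a *block* is a maximal connected subgraph without a cut vertex.

**Lemma 3.** *If $\beta(S)$ is defined, it is the vertex set of a block of $G-S$ with at least two vertices. If $\beta(S\cup S')$ is defined and $\beta(S')\cap S=\emptyset$, then $\beta(S')\subseteq\beta(S)$.*

*Proof.* The component $\kappa(S)$ has at least two vertices. Consider its tree of blocks and cut vertices. For each cut vertex $y$, orient the tree edge that leads from $y$ to $\kappa(S+y)$ away from $y$, and all other edges at $y$ towards $y$. The tree has a sink, which must be a block $N$.

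For a cut vertex $y\in N$ we have $N-y\subseteq\kappa(S+y)$. Each vertex of $\kappa(S)$ outside $N$ is separated from $N-y$ by such a $y$, so $\beta(S)\subseteq N$.

Conversely, let $y\notin N$ be a cut vertex, separated from $N$ by $y_0\in N$. Then $\kappa(S+y_0)\cup N$ is connected and avoids $y$, so it lies in $\kappa(S+y)$. If $y$ is not a cut vertex of $\kappa(S)$, then $\kappa(S+y)=\kappa(S)\setminus\{y\}$. Hence $\beta(S)=N$.

For the second claim, $\beta(S)$ and $\beta(S')$ induce connected subgraphs of $G-S$ without cut vertices. Both contain $\beta(S\cup S')$, which has at least two vertices. So their union has no cut vertex, and the claim follows by maximality of the block $\beta(S)$. □

**Lemma 4.** *For every $t$ there is $\gamma$, independent of $G$ and $U$, with the following property. Let $S,Z_0,Z_1\subseteq V(G)$. Suppose that $\beta(S\cup Y)$ is defined and meets both $Z_0$ and $Z_1$ whenever $|Y|\le\gamma$. Then some path of $G-S$ alternates $t$ times between $Z_0$ and $Z_1$.*

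*Proof.* Put $q=2048t^3$, $\tau=\max(\tau(4q),8q+1)$ and $\gamma=3\tau$. We work in $H=G-S$, and abbreviate $\kappa(S\cup Y)$ and $\beta(S\cup Y)$ to $\kappa(Y)$ and $\beta(Y)$.

Take the separations $(H_1,H_2)$ of order less than $\tau$ for which $\kappa(V(H_1)\cap V(H_2))$ avoids $H_1$. They form a tangle, because for any three of them, with separators $Y_1,Y_2,Y_3$, the set $\kappa(Y_1\cup Y_2\cup Y_3)$ avoids all three first sides. We use the matroid of Fact 3.

If $\rho(F)<\tau$, then $\rho(F)$ is the least size of a set $Y$ with $\kappa(Y)\cap F=\emptyset$. For such an $F$, choose a smallest set $Y_F$ for which $\kappa(Y_F)$ avoids $\mathrm{span}(F)$. Then
$$|Y_F|=\rho(F)\quad\text{and}\quad V(H)\setminus\kappa(Y_F)=\mathrm{span}(F). \tag{2}$$
The second equality holds because its left side contains $\mathrm{span}(F)$ and has rank at most $\rho(F)$. By minimality, every vertex of $Y_F$ has a neighbor in $\kappa(Y_F)$.

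*Step 1: independent edges.* We claim that for every independent set $I$ with $|I|\le4q-2$ and each $i\in\{0,1\}$, there is an edge $uv$ with $u\in Z_i$ and $\rho(I+u+v)=|I|+2$.

For each $y\in Y_I$ choose a neighbor $n_y\in\kappa(Y_I)$, and let $F=I\cup\{n_y:y\in Y_I\}$. Then $|F|\le2|I|<\tau$ and $|Y_I\cup Y_F|\le\gamma$. Choose $u\in Z_i\cap\beta(Y_I\cup Y_F)$. By (2), $u\notin\mathrm{span}(F)$, so $\rho(I+u)=|I|+1$.

No $n_y$ lies in $\mathrm{span}(I)$. If $n_y$ were in $\mathrm{span}(I+u)$, the exchange property would give $u\in\mathrm{span}(I+n_y)\subseteq\mathrm{span}(F)$. So every $n_y$ lies in $\kappa(Y_{I+u})$. Its neighbor $y$ lies in $\mathrm{span}(I)$, and so outside this component. Therefore $y\in Y_{I+u}$.

Comparing sizes, we get $Y_{I+u}=Y_I+y'$ for a single vertex $y'$. Since $u\in\beta(Y_I)$ and $u\notin\kappa(Y_I+y')$, we have $y'=u$. So $u$ has a neighbor $v\in\kappa(Y_{I+u})$, and $v\notin\mathrm{span}(I+u)$. This proves the claim.

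Applying it $2q$ times gives $q$ edges meeting $Z_0$ and $q$ edges meeting $Z_1$, whose $4q$ distinct ends form an independent set $I$. We call these edges *chords* of type 0 and type 1.

*Step 2: links.* Take the $4q\times4q$ grid minor of Fact 4. Each branch set of the first column contains exactly one vertex of $I$, and the other branch sets contain none. Identify $I$ with $\{1,\dots,4q\}$ according to the rows.

Any noncrossing family of disjoint pairs from $I$ can be joined by disjoint paths of $H$ with no inner vertices in $I$. Indeed, for a pair $i<j$, follow row $i$ to column $1+j-i$, follow that column to row $j$, and return along row $j$. These grid paths are disjoint, and they give paths in $H$ through the branch sets. We call these paths *links*.

*Step 3: choosing the links.* Divide $I$ into 16 intervals of $q/4$ points. Some pair of intervals, possibly equal, is joined by at least $q/256$ chords of type 0. At most $q/2$ chords of type 1 have an end in these intervals. So some pair of the other intervals is joined by at least $q/512=4t^3$ chords of type 1.

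For each type $i$, we use its pair of intervals to build $t$ disjoint paths, called *units*, each containing a chord of type $i$. Their ends will lie in one interval $M_i$, and the pairs of ends will span disjoint subintervals.

Suppose first that the two intervals coincide. If $t$ of the chords span pairwise disjoint subintervals, take these chords as units. Otherwise, fewer than $t$ points pierce all the spans, so at least $4t^2$ chords pass over a common gap. In that case we split the interval at this gap.

We are left with the case of at least $4t^2$ chords between two disjoint intervals $M_i$ and $R_i$. By the Erdős–Szekeres theorem, some $2t$ of them, listed in the order of their ends in $M_i$, have monotone ends in $R_i$. Link the ends in $R_i$ of the first and second chords, of the third and fourth, and so on. This gives the $t$ units.

The intervals $M_0,M_1$ and, where present, $R_0,R_1$ are pairwise disjoint. Number the ends of the units in $M_0$ as $a_1,\dots,a_{2t}$, moving away from $M_1$. Number those in $M_1$ as $a'_1,\dots,a'_{2t}$, moving away from $M_0$. Link $a_{j+1}$ to $a'_j$ for $1\le j<2t$.

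These pairs are nested. They have no end in $R_0$ or $R_1$, so they cross none of the earlier pairs. By Step 2, all the links can be realized simultaneously. We obtain a path through $a_1,a_2,a'_1,a'_2,a_3,a_4,\dots,a'_{2t}$, which traverses $2t$ units of alternating types. □

We can now combine this with the results of Section 5.

**Lemma 5.** *There is $b$, depending only on $c$, such that for every $G\in\mathcal S$ and $U\subseteq V(G)$ there is a set $T$ with $|T|\le b$ for which each component of $G-\mathrm{cl}(T)$ contains at most half of $U$.*

*Proof.* Take $\gamma$ from Lemma 4 for $t=2^{8c}$, and put $b=3\gamma+3$. Suppose that no $T$ works. Then $\beta(S)$ is defined whenever $S$ is contained in the closure of at most $3\gamma+2$ vertices.

Call a set *admissible* if it has the form $\mathrm{cl}(T)\cup Y$ with $|T|\le\gamma+1$ and $|Y|\le\gamma$. Choose an admissible set $S_0=\mathrm{cl}(T)\cup Y$ that minimizes $|\beta(S_0)|$. Pick $x\in\beta(S_0)$, and let
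$$Z_0=\mathrm{cl}(T),\qquad Z_1=\mathrm{cl}(Y+x).$$
By Lemmas 2 and 4, there are $i\in\{0,1\}$ and $Y'$ with $|Y'|\le\gamma$ such that $\beta((Z_0\cap Z_1)\cup Y')$ avoids $Z_i$.

The set $S_1=Z_{1-i}\cup Y'$ is admissible. The set $\beta(S_1)$ avoids $Z_i$ by monotonicity, and it avoids $Z_{1-i}$ by definition. So it avoids $S_0+x$, which is contained in $Z_0\cup Z_1$.

Finally, $S_0\cup S_1$ lies in the closure of $T\cup Y\cup Y'+x$, which has at most $3\gamma+2$ elements. Lemma 3 gives $\beta(S_1)\subseteq\beta(S_0)\setminus\{x\}$, contradicting the choice of $S_0$. □

## 7 Local Consistency Decides θ-Subsumption

The separator in Lemma 5 is determined only among total homomorphisms, so a local test cannot use it directly. We get around this by adding the literals one at a time, in the spirit of iterative compression [15].

*Proof of Theorem 1(1).* Take $b$ from Lemma 5, and put $s=2b+r$ and $k=s+r+b-1$. Let $A,B\in\mathcal X$ satisfy $A\preceq_k B$, and let $\mathcal F$ be as in Fact 1.

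Let $A^{(i)}$ consist of the first $i$ literals of $A$. An *$i$-solution* is a map $vars(A)\to vars(B)$ that sends $A^{(i)}$ into $B$. We prove the following statement by induction on $i$.

$(\ast_i)$ Every member of $\mathcal F$ with at most $s$ variables extends to an $i$-solution.

The case $i=0$ is immediate. The case $i=|A|$, applied to the empty map, gives $A\preceq_\theta B$.

Assume $(\ast_i)$. We first show that every $\alpha\in\mathcal F$ whose domain $U$ has at most $s+r$ variables also extends to an $i$-solution. Let $G$ be $\mathrm{sk}(A^{(i)})$ with the other variables of $A$ added as isolated vertices. Then $G\in\mathcal S$. Take $T$ from Lemma 5 for $G$ and $U$. Since $|U\cup T|\le k+1$, we can extend $\alpha$ to $\alpha'\in\mathcal F$ with domain $U\cup T$.

For each $U'\subseteq U$ with $|U'|\le b+r$, statement $(\ast_i)$ provides an $i$-solution $f_{U'}$ that agrees with $\alpha'$ on $T\cup U'$. All these maps are homomorphisms from $G$ to $\mathrm{sk}(B)\in\mathcal S$, and they agree on $T$. So they agree on $\mathrm{cl}(T)$.

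Each component $N$ of $G-\mathrm{cl}(T)$ satisfies $|U\cap N|\le(s+r)/2=b+r$. Define $f$ to be $f_\emptyset$ on $\mathrm{cl}(T)$ and $f_{U\cap N}$ on each component $N$. The variables of a literal of $A^{(i)}$ lie in $\mathrm{cl}(T)$ or in some $N\cup\mathrm{cl}(T)$. On each of these sets, $f$ coincides with an $i$-solution. So $f$ is an $i$-solution.

It agrees with $\alpha$ on each $U\cap N$. For $u\in U\cap\mathrm{cl}(T)$ we have $f(u)=f_{\{u\}}(u)=\alpha(u)$. Thus $f$ extends $\alpha$.

To prove $(\ast_{i+1})$, take a member of $\mathcal F$ with at most $s$ variables. Extend it within $\mathcal F$ to the at most $r$ variables of the next literal. The result is a partial homomorphism, so it sends that literal into $B$. We have just shown that it extends to an $i$-solution, which is then an $(i+1)$-solution. □

We have not tried to optimize $k$. It cannot be independent of $c$, however. The clauses describing the complete graphs $K_d$ and $K_{d-1}$ have treedepth at most $d$, and $K_d\preceq_{d-2}K_{d-1}$ although $K_d\not\preceq_\theta K_{d-1}$.

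## 8 A Pairwise Test for Sets Closed under Ordinary LGG

In this section $r=2$. For a class $\mathcal G$ of $\Sigma$-graphs, such as the skeletons of some examples, let $\mathcal S$ consist of the subgraphs of finite products of members of $\mathcal G$. The corresponding set $\mathcal X(\mathcal G)$ is closed under Plotkin's LGG. We show how to tell on which side of the dichotomy it lies.

Two $\Sigma$-graphs $G$ and $H$, possibly equal, *conflict* if there is a $\Sigma$-path $W$ with at least one edge that has

- homomorphisms $f,g:W\to G$ agreeing exactly at its first vertex, and
- homomorphisms $f',g':W\to H$ agreeing exactly at its last vertex.

This is a reachability question in $G^2\times H^2$, so it can be tested in polynomial time.

**Theorem 2.** *Let $r=2$. If two members of $\mathcal G$ conflict, then θ-subsumption in $\mathcal X(\mathcal G)$ is NP-complete. Otherwise, $A\preceq_\theta B$ is equivalent to $A\preceq_2B$ for every $B\in\mathcal X(\mathcal G)$ and every clause $A$.*

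*Proof.* Suppose that $G$ and $H$ conflict. A shortest witness $W$ embeds in $G^2\times H^2$, so $W\in\mathcal S$. For $x,y\in\{0,1\}^m$, map $W$ into $W\times G^m\times H^m$. Use the identity in the first coordinate, $f$ or $g$ according to the bits of $y$, and $f'$ or $g'$ according to the bits of $x$.

The image of the first vertex records exactly $x$, that of the last vertex exactly $y$, and that of any inner vertex both. These paths form $K^W_{2^m,2^m}$, so Theorem 1(2) applies.

Now suppose that there is no conflict. We claim that every $\Sigma$-path $W$ has a *root*: a vertex at which two homomorphisms into a member of $\mathcal G$ agree whenever they agree anywhere. Use induction on the length, the case of one vertex being trivial. If the root of $W$ minus its last vertex is not a root of $W$, then some two homomorphisms agree exactly at the last vertex. The same holds for the first vertex, and both failures together would be a conflict. This proves the claim.

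Arguing coordinatewise, the root also works for homomorphisms into members of $\mathcal S$. So no member of $\mathcal S$ conflicts with itself.

Let $B\in\mathcal X(\mathcal G)$ and $H=\mathrm{sk}(B)$. Let $\Omega$ be the subgraph of $H^3$ induced by the triples $(x,y,z)$ with $x\ne y$ and $x\ne z$. Call a triple *special* if it lies in a component of $\Omega$ that contains a triple whose last two entries are equal. Put $\mu(x,y,z)=y$ for special triples and $\mu(x,y,z)=x$ for all others. Then $\mu$ is a majority operation: it returns the repeated value whenever two arguments are equal.

Suppose that a special triple is adjacent in $H^3$ to a nonspecial triple $(x,y,z)$. The latter lies outside $\Omega$. If $x\neq y$, then $x=z$. Take a shortest walk from it through $\Omega$ to a triple with equal last entries. On this walk, coordinates 1 and 3 agree exactly at the start, and coordinates 2 and 3 agree exactly at the end. This is a conflict of $H$ with itself. So $x=y$.

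It follows that $\mu$, applied argumentwise to three literals of $B$ with the same predicate, returns the second literal if some argument triple is special, and the first literal otherwise. Thus $\mu$ preserves all relations of $B$. For unary and binary relations preserved by a majority operation, strong 3-consistency implies the existence of a solution [9]. By Fact 1, $A\preceq_2B$ implies $A\preceq_\theta B$. □

## 9 Conclusions

We asked which sets of clauses combine an LGG operator with tractable θ-subsumption between their members. For structural sets with a polynomial LGG, the answer is the nowhere dense ones, unless P = NP. In all of these sets local consistency is exact, and a bounded LGG separates any examples from the set that a clause of the set can separate. Within this scope, this justifies the preference for bounded LGG expressed in [10].

Example 2 shows that the size bound cannot simply be omitted. Our proofs also use closure under deleting literals and an unlimited supply of predicates. We do not know what remains true over a fixed finite vocabulary.
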